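\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\RPM}{\mathcal{R}}
\DeclareMathOperator{\Left}{Left}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Elim}{Elim}

\title{Quasiseparable Orders and Bruhat Generators\\ in a Single Sweep}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix is quasiseparable of order $s$ when its blocks strictly below or above
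the diagonal have rank at most $s$. Pernet (ISSAC'16) showed that, for a dense
$n\times n$ matrix over a field, the quasiseparable orders and a Bruhat
generator of size $O(ns)$ can be computed in $O(n^2s^{\omega-2})$ field
operations, where $\omega>2$ is an admissible exponent for matrix
multiplication. We give a simpler proof. It rests on one observation: deleting
trailing columns, and rows that have no pivot in the remaining columns, does not
affect the rest of a Gaussian elimination. The generator can therefore be copied,
slice after slice, from the eliminations of sub-matrices of the input with at
most $2s+1$ rows. The algorithm is deterministic and is not given $s$. The proof
assumes nothing beyond matrix multiplication. We also deduce the bound
$O(n^2s^{\omega-2})$ for the product, returned in dense form, of two
quasiseparable matrices of order at most $s$.
\end{abstract}

\section{Introduction}

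Inverting a band matrix usually destroys its zeros, but the blocks on either
side of the diagonal keep their small rank. Matrices with this kind of structure
have a long history, surveyed in~\cite{VVM07}. We consider the class defined by
Eidelman and Gohberg~\cite{EiGo99}.

\begin{definition}\label{def:qs}
The quasiseparable orders of an $n\times n$ matrix $\mat M$ are
\[
r_L=\max_{1\le k<n}\rank \mat M_{k+1..n,\,1..k},\qquad
r_U=\max_{1\le k<n}\rank \mat M_{1..k,\,k+1..n}.
\]
\end{definition}

Let $s=\max(r_L,r_U)$. The classical generator of~\cite{EiGo99} describes
$\mat M$ by $O(ns^2)$ coefficients. Pernet~\cite{Per16} related the orders to the
rank profile matrix of Dumas, Pernet and Sultan~\cite{DPS15}, and derived the
Bruhat generator, which has $O(ns)$ coefficients. His main result is that
$O(n^2s^{\omega-2})$ field operations suffice to compute the left triangular part
of the rank profile matrix, hence the orders~\cite[Th.~2]{Per16}, and also a
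Bruhat generator~\cite[Th.~3]{Per16}. He gives the same bound for the product of
two quasiseparable matrices~\cite[Th.~4]{Per16}; the argument for that product
was corrected in~\cite{PS18}.

The proofs that we know of the main result, in~\cite{Per16,PS18} and, with
delayed updates, in~\cite{PSV23}, follow one scheme. A triangle is cut into a
square and two smaller triangles. The square is handed to a rank-sensitive
elimination revealing the rank profile matrix, such as that of~\cite{DPS13}, and
two Schur complements are treated recursively. One must then show that the order
does not grow in the recursive calls, and merge three permuted decompositions
into one. A triangularity theorem for the permuted factors is used along the way.

The contribution of this paper is a proof of the same bounds, through a different
algorithm, that needs none of these steps. We sweep the matrix from top to
bottom. At each stage, at most $s$ of the rows already seen still matter. We stack
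them on the next few rows of the input, eliminate this flat matrix from scratch,
and copy the new rows to the output. Only a set of row indices is passed from one
stage to the next. The cost of a stage is bounded from the dimensions of the flat
matrix, so the elimination does not have to be rank-sensitive.

Several ingredients are known. Lemma~\ref{lem:elim} concerns the lexicographic
pivoting studied in~\cite{DPS15,DPS17}, and Lemma~\ref{lem:fast} is the halving
recursion of~\cite{BH74,IMH82,JPS13}; we prove both. The closest algorithm is the
sweep that builds sequentially semiseparable (SSS)
generators~\cite{CDG05,EiGo05}. Its exact version~\cite[Alg.~3.1]{PSV23} costs
$O(n^2s^{\omega-2})$, but it takes a bound on $s$ as input, and returns neither
the rank profile matrix nor a Bruhat generator. Representing a block by some of
its own rows is the principle of skeleton methods, see e.g.~\cite{MO13}. Joining
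$k$ independent rows to the next $k$ rows is used by Labahn, Neiger, Vu and
Zhou~\cite[\S5]{LNVZ22} for rank profiles of polynomial matrices. What we add is
that such a sweep, discarding each row once its pivot column leaves the triangle,
reproduces the entries of the Bruhat generator exactly.

Section~\ref{sec:prelim} recalls the elimination. Section~\ref{sec:orders}
contains the sweep and its analysis. Section~\ref{sec:gen} identifies its output
as a Bruhat generator, and Section~\ref{sec:cost} treats products.

Matrices are over an arbitrary field, and we count arithmetic operations and zero
tests. We fix $2<\omega\le3$ such that $t\times t$ matrices can be multiplied in
$O(t^\omega)$ operations. By tiling, a product whose three dimensions are bounded
by $a,b,c\ge t$ costs $O(abc\,t^{\omega-3})$. By the $2\times2$ block formula, a
non-singular triangular $t\times t$ matrix is inverted in $O(t^\omega)$. In
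asymptotic bounds, $s$ stands for $\max(s,1)$. We write $\mat A_{I,H}$ for the
sub-matrix with rows $I$ and columns $H$, and $*$ for all indices. The rows of a
sub-matrix keep their order and their original indices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Left triangular matrices}

For an $n\times n$ matrix $\mat A$, let $\Left(\mat A)$ be obtained by setting to
zero the entries $(i,j)$ with $i+j>n$. We call $\mat A$ left triangular if
$\mat A=\Left(\mat A)$. The \emph{left quasiseparable order} of $\mat A$ is
\[
s=\max_{1\le k<n}\rho_k,\qquad\text{where }\rho_k=\rank \mat A_{1..k,\,1..n-k}.
\]
It depends only on $\Left(\mat A)$, and $s\le n/2$. Let $\mat J$ be the unit
anti-diagonal matrix and $\mat D$ the diagonal part of $\mat M$. Then
\begin{equation}\label{eq:split}
\mat M=\mat J\Left(\mat J\mat M)+\mat D+\Left(\mat M\mat J)\,\mat J,
\end{equation}
and the left quasiseparable orders of $\mat J\mat M$ and $\mat M\mat J$ are $r_L$
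and $r_U$.

\subsection{The rank profile matrix}

\begin{definition}[\cite{DPS15}]
The rank profile matrix $\RPM_{\mat A}$ of an $m\times n$ matrix $\mat A$ is the
$0/1$ matrix, with at most one $1$ per row and per column, such that
$\rank(\RPM_{\mat A})_{1..i,1..j}=\rank\mat A_{1..i,1..j}$ for all $i,j$.
\end{definition}

These ranks count the ones in each leading block, so they determine
$\RPM_{\mat A}$. Its existence is part of Lemma~\ref{lem:elim}.

A PLUQ decomposition of a matrix of rank $r$ is a factorization
$\mat A=\mat P\mat L'\mat U'\mat Q$, where $\mat P,\mat Q$ are permutation
matrices, $\mat L'$ is $m\times r$ unit lower triangular and $\mat U'$ is
$r\times n$ upper triangular. We associate with it the $m\times n$ matrices
\begin{equation}\label{eq:LEU}
\mat L=\mat P\begin{bmatrix}\mat L'&0\end{bmatrix}\mat Q,\qquad
\mat E=\mat P\begin{bmatrix}\mat I_r&0\\0&0\end{bmatrix}\mat Q,\qquad
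\mat U=\mat P\begin{bmatrix}\mat U'\\0\end{bmatrix}\mat Q,
\end{equation}
for which $\mat L\mat E^T\mat U=\mat P\mat L'\mat U'\mat Q$. The positions of the
ones of $\mat E$ are the \emph{pivots}. The decomposition \emph{reveals} the rank
profile matrix if $\mat E=\RPM_{\mat A}$. Algorithm~\ref{alg:elim}, which is
Gaussian elimination with no exchange of rows or columns, produces such a triple
directly.

\begin{algorithm}[ht]
\caption{$\Elim$}\label{alg:elim}
\begin{algorithmic}[1]
\Require an $m\times n$ matrix $\mat A$
\Ensure three $m\times n$ matrices $(\mat L,\mat E,\mat U)$, initially zero
\For{$i=1,\dots,m$}
  \State $x\gets\mat A_{i,*}$
  \For{each pivot $(p,q)$ with $p<i$, by increasing $p$}
    \State $\mat L_{i,q}\gets x_q/\mat U_{p,q}$;\quad
           $x\gets x-\mat L_{i,q}\mat U_{p,*}$
           \Comment{reduction by $(p,q)$}
  \EndFor
  \State $\mat U_{i,*}\gets x$
  \If{$x\neq0$, with leftmost non-zero entry $x_j$,}
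    \State $\mat L_{i,j}\gets1$;\quad $\mat E_{i,j}\gets1$
           \Comment{$(i,j)$ is a pivot}
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:elim}
Let $(\mat L,\mat E,\mat U)=\Elim(\mat A)$.
\begin{enumerate}
\item Each non-zero entry of $\mat L$ is at or below a pivot of its column. Each
non-zero entry of $\mat U$ is at or to the right of a pivot of its row.
\item $\mat E=\RPM_{\mat A}$.
\item $(\mat L,\mat E,\mat U)$ is the triple~\eqref{eq:LEU} of a PLUQ
decomposition of $\mat A$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 holds by construction. The reduction by $(p,q)$ cancels $x_q$. By induction
on $i$, the rows of $\mat U$ subtracted afterwards vanish in column $q$, so $x_q$
stays zero. Hence
\begin{equation}\label{eq:zero}
\mat U_{i,q}=0\quad\text{for every pivot $(p,q)$ with $p<i$},
\end{equation}
and the pivots lie in distinct columns.

Each row of $\mat A$ differs from the same row of $\mat U$ by a combination of
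earlier rows of $\mat U$. So $\mat A_{1..i,1..j}$ and $\mat U_{1..i,1..j}$ have
the same rank. The non-zero rows of the latter block are those with a pivot in it.
They start in distinct columns, so they are independent. This proves item 2.

The algorithm gives $\mat A_{i,*}=\sum_{(p,q)}\mat L_{i,q}\mat U_{p,*}$, summed
over all pivots, that is, $\mat A=\mat L\mat E^T\mat U$. Let $\mat P^T$ and
$\mat Q^T$ move the pivot rows and columns to the front, in order of discovery.
Then~\eqref{eq:LEU} holds, with $\mat L'$ unit lower triangular by item 1 and
$\mat U'$ upper triangular by~\eqref{eq:zero}.
\end{proof}

\begin{lemma}\label{lem:fast}
If $\mat A$ has $m\le n$ rows and at most $n$ columns, then $\Elim(\mat A)$ can
be computed in $O(nm^{\omega-1})$ field operations.
\end{lemma}

\begin{proof}
The case $m=1$ is clear. Otherwise, eliminate the top $\lceil m/2\rceil$ rows
recursively. Let $\mat V$ consist of the non-zero rows of $\mat U$ thus found, and
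let $H$ list their pivot columns in the same order. By~\eqref{eq:zero},
$\mat V_{*,H}$ is upper triangular and non-singular.

Algorithm~\ref{alg:elim} starts each remaining row with the reductions by these
pivots. They turn the bottom block $\mat B$ into $\mat B-\mat F\mat V$, where
$\mat F$ holds the multipliers stored in columns $H$ of $\mat L$. The result
vanishes in columns $H$, so $\mat F=\mat B_{*,H}(\mat V_{*,H})^{-1}$. The rest of
the work is $\Elim(\mat B-\mat F\mat V)$, done recursively. The cost satisfies
$T(m)\le T(\lceil m/2\rceil)+T(\lfloor m/2\rfloor)+O(nm^{\omega-1})$, and
$\omega-1>1$.
\end{proof}

\section{Computing the quasiseparable orders}\label{sec:orders}

\subsection{From a rank profile matrix}\label{sec:count}

For an $n\times n$ matrix $\mat A$, the rank $\rho_k$ is the number of pivots
$(p,q)$ with $p\le k$ and $q\le n-k$. All of them satisfy $p+q\le n$. Thus, as
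observed in~\cite{Per16}, the order is obtained from $\Left(\RPM_{\mat A})$ by
counting, which takes $O(n^2)$ steps even when done naively.

\subsection{Computing the left triangular part of the elimination}

The next lemma says which rows and columns an elimination can do without.

\begin{lemma}\label{lem:restrict}
Let $(\mat L,\mat E,\mat U)=\Elim(\mat A)$. Suppose that
$S\subseteq\{1,\dots,i\}$ contains the row index of every pivot in the leading
$i\times j$ block. Then
\[
\Elim(\mat A_{S,1..j})=(\mat L_{S,1..j},\ \mat E_{S,1..j},\ \mat U_{S,1..j}).
\]
\end{lemma}

\begin{proof}
We use induction on the row $k\in S$, and watch the first $j$ columns while
$\Elim(\mat A)$ treats this row. A reduction by a pivot $(p,q)$ with $q>j$ changes
nothing there, because $\mat U_{p,*}$ starts in column $q$. A pivot with $q\le j$
has $p\in S$, and the effect of its reduction there depends only on $x_{1..j}$ and
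$\mat U_{p,1..j}$. By induction, the reductions of this second kind are exactly
those that $\Elim(\mat A_{S,1..j})$ applies to row $k$. Both eliminations
therefore find the same multipliers and the same vector $x_{1..j}$. Hence they
find the same pivot in these columns, if there is one.
\end{proof}

From row $i$ on, only the first $n-i$ columns meet the left triangle, and at most
$s$ earlier rows have a pivot in these columns. Algorithm~\ref{alg:sweep} keeps
those rows and appends about as many new ones.

\begin{algorithm}[ht]
\caption{LT-Sweep}\label{alg:sweep}
\begin{algorithmic}[1]
\Require an $n\times n$ matrix $\mat A$
\Ensure the left triangular parts $(\cL,\cE,\cU)$ of the three matrices
        $\Elim(\mat A)$
\State $\cL,\cE,\cU\gets0$;\quad $i\gets1$
\While{$i<n$}
  \State $I\gets\{p:\cE_{p,q}=1\text{ for some }q\le n-i\}$
  \State $K\gets\{i,\dots,\min(i+|I|,\,n-1)\}$
  \State compute $\Elim(\mat A_{I\cup K,\,1..n-i})$ by Lemma~\ref{lem:fast}
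         \label{step:elim}
  \State for each $k\in K$, copy the first $n-k$ entries of row $k$ of the three
         results to $\cL,\cE,\cU$
  \State $i\gets i+|K|$
\EndWhile
\State \textbf{return} $(\cL,\cE,\cU)$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:sweep}
Let $\mat A$ be any $n\times n$ matrix, $s$ its left quasiseparable order, and
$(\mat L,\mat E,\mat U)=\Elim(\mat A)$. Algorithm~\ref{alg:sweep} returns
$(\Left(\mat L),\Left(\mat E),\Left(\mat U))$ in $O(n^2s^{\omega-2})$ field
operations. In particular, $\cE=\Left(\RPM_{\mat A})$.
\end{theorem}

\begin{proof}
Suppose that an iteration starts with rows $1,\dots,i-1$ of the output correct
and the other rows zero. Every pivot $(p,q)$ of $\mat A$ with $p<i$ and $q\le n-i$
lies in the left triangle, so it is recorded in $\cE$. Thus $I$ is the set of rows
of these pivots, and $|I|\le\rho_i\le s$. Moreover, $I\cup K$ contains the row of
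every pivot in the leading $(\max K)\times(n-i)$ block. By
Lemma~\ref{lem:restrict}, the entries copied are those of $\mat L$, $\mat E$ and
$\mat U$. This proves correctness, and $\cE=\Left(\RPM_{\mat A})$ by
Lemma~\ref{lem:elim}.

Let $b=|I|+1\le s+1$. The matrix of step~\ref{step:elim} has fewer than $2b$ rows,
so by Lemma~\ref{lem:fast} the iteration costs
\[
O(nb^{\omega-1})\subseteq O(b\cdot ns^{\omega-2}).
\]
This also covers the copying, and reading $I$ from the list of pivots. Every
iteration but the last advances $i$ by $b$, and the last has $b\le n$. So the
values of $b$ add up to at most $2n$.
\end{proof}

Applying Theorem~\ref{th:sweep} to $\mat J\mat M$ and $\mat M\mat J$, and counting
as in Section~\ref{sec:count}, gives the orders.

\begin{corollary}
The quasiseparable orders $(r_L,r_U)$ of an $n\times n$ matrix can be computed in
$O(n^2s^{\omega-2})$ field operations, where $s=\max(r_L,r_U)$.
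\end{corollary}

\begin{remark}
The slices adjust themselves to the matrix. For a generic rank profile and rank
$r$, one has $|I|=\min(i-1,n-i,r)$, so their heights start with $1,2,4,\dots$ For
the matrix with ones at the positions $(p,n-p)$, which has rank $n-1$ and order
$1$, the set $I$ is always empty.
\end{remark}

\section{The Bruhat generator}\label{sec:gen}

\begin{definition}[\cite{Per16}]\label{def:bruhat}
A Bruhat generator of a left triangular matrix $\mat A$ is a triple
$(\cL,\cE,\cU)=(\Left(\mat L),\Left(\mat E),\Left(\mat U))$, where
$(\mat L,\mat E,\mat U)$ is the triple~\eqref{eq:LEU} of a PLUQ decomposition of
$\mat A$ that reveals $\RPM_{\mat A}$ and has the supports described in item 1 of
Lemma~\ref{lem:elim}.
\end{definition}

In~\cite{Per16} the condition on the supports comes from the triangularity theorem
mentioned in the introduction. We put it in the definition, since
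Lemma~\ref{lem:elim} checks it directly.

\begin{theorem}\label{th:bruhat}
For any $n\times n$ matrix $\mat A$ of left quasiseparable order $s$,
Algorithm~\ref{alg:sweep} returns a Bruhat generator of $\Left(\mat A)$ in
$O(n^2s^{\omega-2})$ field operations.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:restrict} with $S=\{1,\dots,i\}$, the entries $(i,j)$ of
$\Elim(\mat A)$ depend only on $\mat A_{1..i,1..j}$. So $\Elim(\mat A)$ and
$\Elim(\Left(\mat A))$ have the same left triangular parts. Apply
Theorem~\ref{th:sweep}, and Lemma~\ref{lem:elim} to $\Left(\mat A)$.
\end{proof}

This completes the proof of the main result. The following two properties of the
generator are from~\cite{Per16}. Both can be read off the supports.

\begin{lemma}\label{lem:gen}
Let $(\cL,\cE,\cU)$ be a Bruhat generator of a left triangular matrix $\mat A$ of
order $s$. Then $\mat A=\Left(\cL\cE^T\cU)$, and each of $\cL$ and $\cU$ has at
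most $s(n-s)$ non-zero entries.
\end{lemma}

\begin{proof}
We have $\mat A_{i,j}=\sum_{(p,q)}\mat L_{i,q}\mat U_{p,j}$, and a non-zero term
requires $p\le i$ and $q\le j$. If $i+j\le n$, the positions $(i,q)$, $(p,q)$ and
$(p,j)$ then all lie in the left triangle. This gives the formula.

A non-zero entry in row $k$ of $\cL$, or in column $n-k$ of $\cU$, belongs to a
pivot with $p\le k$ and $q\le n-k$. There are $\rho_k\le\min(k,n-k,s)$ such
pivots, and
$\sum_{k=1}^{n-1}\min(k,n-k,s)=\sum_{t=1}^{s}(n-2t+1)=s(n-s)$.
\end{proof}

By~\eqref{eq:split}, a matrix of orders $(r_L,r_U)$ is thus described by at most
$2r_L(n-r_L)+2r_U(n-r_U)+n$ field elements and $O(n)$ indices.

\section{Cost of computing with the generator}\label{sec:cost}

\subsection{Multiplying by a dense matrix}

A bound of the following kind is proved for the compact Bruhat generator
in~\cite[\S6]{PS18}. We use a running sum, as in the product by an SSS
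matrix~\cite{CDG05}, \cite[Alg.~4.1]{PSV23}.

\begin{lemma}\label{lem:apply}
Given a Bruhat generator of an $n\times n$ left triangular matrix $\mat A$ of
order $s$, and any $n\times n$ matrix $\mat X$, the product $\mat A\mat X$ can be
computed in $O(n^2s^{\omega-2})$ field operations.
\end{lemma}

\begin{proof}
Read $s$ from $\cE$ and let $t=\max(s,1)$. Let $\mat C=\cL\cE^T$, which is $\cL$
with its columns rearranged, so that $\mat A=\Left(\mat C\,\cU)$. A non-zero entry
in rows $i,\dots,i+t-1$ of $\cL$ belongs to a pivot with $p<i+t$ and $q\le n-i$.
At most $s$ of these pivots have $p\le i$, and fewer than $t$ have $p>i$. Hence
$t$ consecutive rows of $\mat C$ have at most $2t$ non-zero columns.
Symmetrically, $t$ consecutive columns of $\cU$ have at most $2t$ non-zero rows.

Cut $1..n$ into successive intervals $H_1,\dots,H_{\lceil n/t\rceil}$ of length at
most $t$, and let $K_a=\{n+1-h:h\in H_a\}$. The tile $K_a\times H_b$ is inside the
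left triangle if $b<a$, and outside it if $b>a$. Therefore
\[
(\mat A\mat X)_{K_a,*}=\mat C_{K_a,*}\mat Y_a+\mat A_{K_a,H_a}\mat X_{H_a,*},
\qquad
\mat Y_1=0,\quad \mat Y_{a+1}=\mat Y_a+\cU_{*,H_a}\mat X_{H_a,*}.
\]
The tile $\mat A_{K_a,H_a}$ is $\mat C_{K_a,*}\,\cU_{*,H_a}$ with its entries
outside the left triangle set to zero. We update $\mat Y$ in place, and skip the
zero columns of $\mat C_{K_a,*}$ and the zero rows of $\cU_{*,H_a}$. Each of the
four products for a given $a$ then has two dimensions at most $2t$ and the third
at most $n$, so it costs $O(nt^{\omega-1})$. There are $\lceil n/t\rceil$ values
of $a$.
\end{proof}

For a vector $\mat X$, the same recurrence with intervals of length one costs
$O(ns)$: the tiles $\mat A_{K_a,H_a}$ vanish, and each step uses one row of
$\mat C$ and one column of $\cU$.

\subsection{Multiplying two quasiseparable matrices}

Two further formats for a left triangular matrix appear in~\cite{Per16}. The
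\emph{compact Bruhat generator} stores the non-zero columns of $\cL$, up to a
permutation, as $\mat D'+\mat S\mat T$, where $\mat T$ is a $0/1$ matrix with at
most one non-zero entry per row. It stores $\cU^T$ likewise. The \emph{binary
tree generator} stores a PLUQ decomposition, of rank at most $s$, of the top left
quadrant, and treats the two adjacent quadrants recursively. A quasiseparable
matrix is given in one of these formats through~\eqref{eq:split}.

\begin{theorem}
Let $\mat M$ and $\mat N$ be $n\times n$ matrices whose four quasiseparable orders
are at most $s$. Let each be given densely, or by Bruhat, compact Bruhat or binary
tree generators. Then the dense matrix $\mat M\mat N$ can be computed in
$O(n^2s^{\omega-2})$ field operations.
\end{theorem}

\begin{proof}
Every format can be expanded to a dense matrix within the bound. A compact
generator is unpacked into a Bruhat generator in $O(n^2)$. A Bruhat generator is
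expanded by Lemma~\ref{lem:apply} with $\mat X=\mat I_n$. Multiplying out the
decompositions of a binary tree costs $T(n)\le2T(n/2)+O(n^2s^{\omega-2})$, which
is $O(n^2s^{\omega-2})$.

Now compute Bruhat generators of $\Left(\mat J\mat M)$ and $\Left(\mat M\mat J)$
by Theorem~\ref{th:bruhat}, and apply Lemma~\ref{lem:apply} twice in
\[
\mat M\mat N=\mat J\bigl(\Left(\mat J\mat M)\,\mat N\bigr)+\mat D\mat N
+\Left(\mat M\mat J)\,(\mat J\mat N).\qedhere
\]
\end{proof}

\section{Perspectives}

Algorithm~\ref{alg:sweep} eliminates the rows of $I$ again at every stage. This
keeps the proof short at the price of a constant factor, and we claim no
improvement on the leading constants of~\cite{PSV23}. It would be interesting to
know how a version that reuses these rows compares with the recursive algorithm
in practice.

Our product is returned in dense form. The question raised in~\cite{Per16} of
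obtaining a Bruhat generator of the product in $O(ns^{\omega-1})$ operations is
not addressed here.

\end{document}
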